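# Transformers as Few-Shot Learners: The Exact Scaling Exponent of In-Context Learning for Almost Every Task Family

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained Transformer often solves a new task from a handful of examples. Existing guarantees for general nonlinear task families do not explain this, because their error bounds vanish only as the context grows. We determine what pretraining achieves at each *fixed* context length. Consider an unknown $d_f$-dimensional family of $\alpha$-Hölder tasks on a $d_x$-dimensional domain, with $d_f>1$, $d_x>\alpha$, regular sampling distributions and noiseless labels. For almost every such family, in the sense of prevalence, the optimal power law for the squared error with $\Gamma$ pretraining prompts and $n$ context examples is
$$\Gamma^{-\min\{(n-d_f)_+,\,2\}/(d_f+d_x/\alpha)}.$$
Power-law improvement therefore begins exactly when the context is longer than the task dimension, and the exponent saturates at $n=d_f+2$. A three-block Softmax Transformer with $O(\Gamma)$ parameters attains this rate up to logarithms. Its pretraining algorithm recovers the entire family at the optimal rate from any fixed number $m>d_f+1$ of examples per task, and runs in polynomial time when $m>2d_f$. The matching lower bound holds for every learner on almost every family.

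## 1 Introduction

In-context learning (ICL) is the ability of a frozen model to perform a task specified by a few input–output pairs [2, 3]. Its nonparametric theory has mostly described long contexts. Transformers attain the single-task minimax rates for Besov and Hölder classes, including classes on manifolds [4–7], and these rates deteriorate with the input dimension.

Shi, Lai, Cloninger and Liao [1] proposed that short contexts succeed because pretraining learns the geometry of the task family. They measure this geometry by a covering dimension $d_f$, and construct a Transformer that locates a new task among stored anchor functions. Their risk bound is
$$\widetilde O\Big(n^{-1/3}+(n^2/\Gamma)^{2/(2+d_f+3d_x/\alpha)}\Big).\tag{1}$$
The exponent of $n$ is dimension-free, but to guarantee risk $\varepsilon$ the bound still needs about $\varepsilon^{-3}$ examples. Their experiment suggests more. On a hidden two-dimensional family, four examples give a mean squared error of $0.078$, against $0.677$ for ridge regression. This raises two questions.

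**Q1:** *How many examples does a context need if pretraining alone is to drive the error to zero?*

**Q2:** *How fast does the error then decay, and can the family be learned efficiently when the pretraining prompts are also short?*

No fixed context length works for every family (Remark 2). We show that the obstructions are exceptional, and answer both questions for almost every family. Throughout,
$$q:=d_f+\frac{d_x}{\alpha},\qquad \kappa:=\min\{(n-d_f)_+,2\}.$$
Our contributions are the following.

1. **Identification from a constant number of examples.** Almost every family satisfies a transversality inequality (Proposition 1). Under it, $n>d_f$ random examples identify each task stably.

2. **Approximation by a standard Transformer.** Three blocks with at most $n+2$ heads and $O(t^{-q})$ parameters achieve risk $\widetilde O(t^\kappa)$ at fixed $n$ (Theorem 1).

3. **Optimal pretraining on short prompts.** From $m>d_f+1$ examples per task, an explicit algorithm recovers every function in the family to uniform accuracy $\widetilde O(\Gamma^{-1/q})$. It takes polynomial time if $m>2d_f$ (Theorem 2).

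4. **The exact exponent.** The resulting Transformer has risk $\widetilde O(\Gamma^{-\kappa/q})$. Every learner fails to improve this exponent on almost every family, even if it is told the latent identity of each pretraining task (Theorem 3).

Section 2 gives the setup, Section 3 the results, and Section 4 the relation to earlier work. Section 5 proves the theorems from lemmas established in Appendices A–C.

**Notation.** Positive constants $c,C$ may change between lines. They may depend on $n$, $m$, the underlying spaces and the task family, but not on $\Gamma$ or on a resolution such as $t$. We put $\ell:=\lceil\log\Gamma\rceil$, and $\widetilde O$ hides logarithmic factors. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and $\|\cdot\|_{\rm op}$ is the operator norm.

## 2 Problem Setup and Transformer Architecture

### 2.1 In-Context Regression Problem

Let $\Theta$ be a compact metric space of diameter at most one, with a probability measure $\pi$. We write its distance as $|\theta-\theta'|$, although no coordinates are assumed. Let $\mathcal M_x\subset[0,1]^d$ be compact, with a probability measure $\rho$. Fix $\alpha\in(0,1]$, and give $\Omega:=\Theta\times\mathcal M_x$ the metric
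$$\operatorname{dist}\big((\theta,x),(\theta',x')\big):=\max\{|\theta-\theta'|,\ \|x-x'\|^\alpha\}.$$
Let $\mathbb B$ be the Banach space of Lipschitz functions on $\Omega$, normed by the larger of the supremum norm and the Lipschitz constant. A *task family* is an element $F\in\mathbb B$. Its tasks are $f_\theta:=F(\theta,\cdot)$, and we set $L:=\max\{1,\|F\|_{\mathbb B}\}$.

The pretraining data consist of $\Gamma$ independent prompts. Each draws $\theta\sim\pi$ and, independently, i.i.d. inputs $x_1,\dots,x_m\sim\rho$. It reveals the pairs $(x_i,y_i)$ with $y_i=f_\theta(x_i)$, but not $\theta$.

A test prompt $\mathfrak s$ contains $n$ such pairs and a query $x_{n+1}\sim\rho$. The risk of a predictor $\mathrm T$ is
$$\mathcal L_\theta(\mathrm T):=\mathbb E_{x_1,\dots,x_{n+1}}\big(\mathrm T(\mathfrak s)-f_\theta(x_{n+1})\big)^2,\qquad \mathcal L(\mathrm T):=\int\mathcal L_\theta(\mathrm T)\,d\pi(\theta).$$
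Both $m$ and $n$ stay fixed as $\Gamma\to\infty$. The sampling model of [1] is the case $m=n+1$.

### 2.2 Transformer Architecture

We use the class in [1, Definition 1]. The columns $(x_1,y_1),\dots,(x_n,y_n),(x_{n+1},0)$ are padded with zeros to length $P$. They are embedded affinely in $\mathbb R^D$, and a positional matrix in $\mathbb R^{D\times P}$ is added.

An attention head maps $Z$ to $VZ\operatorname{softmax}(Z^\top K^\top QZ)$, with Softmax applied to each column. A block concatenates its heads, applies a linear map, and then applies a one-hidden-layer ReLU network to each column. The output is a linear functional of the last block. All matrix entries, including the positional ones, count as parameters.

## 3 Main Results

### 3.1 Assumptions on the Task Space and Input Domain

**Assumption 1 (Regular dimensions).** There are $d_f>1$, $d_x>\alpha$ and $C_0\ge1$ such that, for all $\theta\in\Theta$, $x\in\mathcal M_x$ and $r\in(0,1]$,
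$$C_0^{-1}r^{d_f}\le\pi(B(\theta,r))\le C_0r^{d_f},\qquad C_0^{-1}r^{d_x}\le\rho(B(x,r))\le C_0r^{d_x}.$$

This assumption is in force throughout. It allows cubes, compact manifolds and regular fractals.

**Remark 1.** Every $F\in\mathbb B$ satisfies the assumptions of [1] with the same $d_f,d_x,\alpha$. Our hypotheses are stronger in that the dimension bounds are two-sided and tasks vary in the uniform norm. Some lower bound on the dimensions is needed for an exponent to be exact.

**Definition 1 (Almost every family [10]).** A Borel set $\mathcal S\subset\mathbb B$ is *prevalent* if some compactly supported random element $G$ of $\mathbb B$ satisfies $\mathbb P(F_0+G\in\mathcal S)=1$ for every $F_0\in\mathbb B$. We then say that almost every family lies in $\mathcal S$.

Prevalent sets are dense and are closed under countable intersections. In finite dimensions they are exactly the sets of full Lebesgue measure [10].

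**Remark 2 (Exceptions exist).** Suppose that the tasks are not all equal, but all vanish on a set of positive measure. With positive probability the context falls inside that set and reveals nothing. For each fixed $n$, the risk is then bounded away from zero even if $F$ is known.

### 3.2 Task Identification from a Constant Number of Examples

**Definition 2 (Transversality).** A family is *transversal* if there is $A\ge1$ such that, for all $\theta\ne\theta'$ and $t\in(0,1]$,
$$\rho\{|f_\theta-f_{\theta'}|\le t\}\le \frac{A\,t\log^3(e/t)}{|\theta-\theta'|}.\tag{2}$$

For example, let $\Theta\subset\mathbb R^k$ and $f_\theta(x)=\sigma(\langle\theta,\Phi(x)\rangle)$. Suppose that $\Phi$ is $\alpha$-Hölder, $\Phi(x)$ has a bounded density, and $\sigma'$ lies between two positive constants. Then (2) follows by bounding the probability of a slab. No such structure is needed in general.

**Proposition 1.** *Almost every task family is transversal.*

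Given context inputs, measure the ambiguity that remains at tolerance $u$ by
$$R_\theta(u):=\sup\Big\{|\theta'-\theta|:\ \max_{i\le n}|f_{\theta'}(x_i)-f_\theta(x_i)|\le u\Big\}.$$

**Lemma 1 (Stable identification).** *If $F$ is transversal and $n>d_f$, then for $u\in(0,1]$,*
$$\sup_\theta\mathbb E\,R_\theta(u)^2\le Cu^\kappa\log^{3n+1}(e/u).$$

Both statements are proved in Appendix A. The exponent $\kappa$ reflects two sources of error. Nearby tasks contribute about $u^2$, while a distant task matches the context by accident with probability about $u^{n-d_f}$.

### 3.3 Constructive Approximation by a Standard Transformer

Call $\{h_1,\dots,h_{C_f}\}$ a *$t$-anchor set* if, in the uniform norm, every task is within $t$ of an anchor and every anchor is within $t$ of a task.

**Theorem 1 (Few-shot approximation).** *Let $F$ be transversal, $n>d_f$ and $t\in(0,1/2]$. Take a $t$-anchor set and a $t^{1/\alpha}$-cover $z_1,\dots,z_N\in\mathcal M_x$ of the input domain. There is a three-block Transformer $\mathrm T^*$ with*
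$$\sup_\theta\mathcal L_\theta(\mathrm T^*)\le Ct^\kappa\log^{3n+1}(e/t).$$
*It has $P=\max\{C_fN,n+1\}$, at most $n+2$ heads per block, and widths depending only on $n$ and $d$. Its $O(P)$ parameters are bounded by $C(P/t)^C$, and the values $h_l(z_k)$ enter only through its positional matrix. The bound persists if each context label is perturbed by at most $t$.*

This already gives a few-shot guarantee for the estimator studied in [1].

**Corollary 1 (Empirical risk minimization).** *Let $F$ be transversal, $n>d_f$, $m=n+1$ and $t=\Gamma^{-1/(q+\kappa)}$. Minimize the empirical squared error on the last label over Transformers of the above size, with $P\asymp t^{-q}$ and output clipped to $[-L,L]$. The minimizer has expected risk $\widetilde O(\Gamma^{-\kappa/(q+\kappa)})$.*

### 3.4 Recovering the Task Family from Short Prompts

The optimal exponent is reached by learning the anchors directly. This is the main difficulty: a prompt shows a constant number of values of one function, and typical prompts have no nearby inputs at which to compare them.

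**Theorem 2 (Recovery of the family).** *Let $m>d_f+1$. There are an algorithm and an exponent $K$, depending only on $d_f,d_x,\alpha,m$, with the following property. For every transversal $F$ and all sufficiently large $\Gamma$, with probability at least $1-1/\Gamma$, the algorithm returns a $t$-anchor set with*
$$t\le\ell^K\Gamma^{-1/q}.$$
*The anchors are stored as $O(\Gamma)$ numbers. The running time is polynomial in $\Gamma$ if $m>2d_f$, and is $\exp(\ell^{O(1)})$ otherwise. The statement remains true if the labels carry independent, identically distributed additive noise bounded by $\Gamma^{-1/q}$.*

Time is counted in real arithmetic, with symmetric eigendecomposition as a polynomial-time primitive. The algorithm does not know $\Theta,\pi,\rho,L$ or $A$.

### 3.5 Generalization Error Across Tasks

A *learner* is any sequence, indexed by $\Gamma$, of measurable and possibly randomized maps from pretraining data to predictors.

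**Theorem 3 (The few-shot scaling law).** *Fix $m,n\ge1$. There is $K=K(d_f,d_x,\alpha,m,n)$ for which the following hold.*

*(a) Let $n>d_f$ and $m>d_f+1$. The algorithm of Theorem 2 yields a three-block Transformer $\widehat{\mathrm T}$ with $O(\Gamma)$ parameters. For every transversal family, and hence for almost every family,*
$$\mathbb E\sup_\theta\mathcal L_\theta(\widehat{\mathrm T})\le\ell^{K}\,\Gamma^{-\kappa/q}\qquad\text{for all sufficiently large }\Gamma.$$

*(b) Let $\widehat{\mathrm T}$ be the output of any learner. The learner may know $\Theta,\pi,\rho$ and the latent $\theta$ of every pretraining prompt. For almost every family,*
$$\mathbb E\,\mathcal L(\widehat{\mathrm T})\ge\ell^{-K}\,\Gamma^{-\kappa/q}\qquad\text{for infinitely many }\Gamma.$$

The exceptional set in (b) must depend on the learner, since a learner can be tailored to one family. For $m=n+1$, the theorem determines the optimal exponent at every $n$.

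**A sharp few-shot threshold.** For $n\le d_f$, no learner obtains a power law in $\Gamma$. For $d_f<n<d_f+2$, the exponent grows linearly with $n$. From $n\ge d_f+2$ onward it equals $2/q$. Thus $\lceil d_f\rceil+2$ examples and $\widetilde O(\varepsilon^{-q/2})$ pretraining tasks give risk $\varepsilon$.

**Latent task identities are unnecessary.** Part (b) allows them and part (a) does not use them. When $m>2d_f$, requiring polynomial time also leaves the exponent unchanged.

**Transfer.** The bound in (a) is uniform over tasks, so it survives any change of task distribution within the family. The learned anchors do not depend on the test length $n$.

## 4 Related Work and Discussion

Table 1 compares risk bounds, with logarithms suppressed. The assumptions differ between rows.

| Work | Task model | Risk | Context length giving risk $\varepsilon$ |
|---|---|---|---|
| Shen et al. [5] | Hölder ball on a manifold | $n^{-2\alpha/(2\alpha+d_x)}+n/\sqrt\Gamma$ | $\varepsilon^{-1-d_x/(2\alpha)}$ |
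| Ching et al. [6] | Hölder ball, noisy labels | $n^{-2\alpha/(2\alpha+d)}+1/\Gamma$ | $\varepsilon^{-1-d/(2\alpha)}$ |
| Shi et al. [1] | Covering dimension $d_f$ | Bound (1) | $\varepsilon^{-3}$ |
| **This work** | Almost every regular $d_f$-dimensional family | $\Gamma^{-\kappa/q}$, optimal exponent | $\lfloor d_f\rfloor+1$ |

*Table 1: Generalization bounds for nonlinear in-context regression.*

**Approximation and generalization perspectives.** The idea of identifying a task among anchors and evaluating it by a second Softmax is due to [1]. Theorem 1 uses that idea with a constant number of heads and a different error analysis. Wakayama and Suzuki [8] separate the Bayes gap from the posterior variance. In our setting Lemma 1 shows that the latter is zero when $n>d_f$. Oko et al. [9] treat single-index tasks that share a subspace.

**Embedding perspectives.** For a *known* system, it is classical that generic measurements identify a state once their number exceeds twice the dimension [11, 12]. Exceeding the dimension suffices almost surely [13, 15]. The ambiguity exponent $n-d_f$ was predicted for delay coordinates by Schroer, Sauer, Ott and Yorke [14]. Barański, Gutman and Śpiewak proved upper bounds of this form [15] and studied the case of too few measurements [16]. Lemma 1 is an analogue of their estimate. Theorems 2 and 3 address a further problem, in which the family is unknown and must be learned from the same kind of short measurements.

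**Algorithmic perspectives.** Shared linear representations are studied in [17, 18], and finite mixtures of linear tasks in [19]. Related work on nonlinear matrix completion treats algebraic varieties [20] or compares rows through overlapping observations [21]. Our algorithm borrows dimension reduction by second moments, followed by higher moments, from mixture learning [19, 22]. Its median step is in the spirit of self-correction [23]. We apply these tools locally and repeatedly, so that each subproblem has polylogarithmic rank although the number of anchors grows polynomially.

**Probabilistic tools.** The proof of Proposition 1 uses the local nondeterminism method of Berman [24] and Pitt [25]. Lower bounds for prevalent functions in single-task estimation appear in [26].

## 5 Proof of Main Results

Assumption 1 implies that an $r$-separated subset of a ball of radius $R\ge r$ in $\Theta$ has at most $C(R/r)^{d_f}$ points. Summing over dyadic shells gives, for fixed $k>d_f$ and all $R,t,\delta,s>0$,
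$$\int_{|\theta-\theta_0|>R}\frac{d\pi(\theta)}{|\theta-\theta_0|^k}\le CR^{d_f-k},\qquad \int\min\Big\{\delta,\frac{t}{|\theta-\theta_0|}\Big\}^kd\pi(\theta)\le Ct^{d_f}\delta^{k-d_f},\tag{3}$$
$$\sup_{x',x''\in\mathcal M_x}\int_{B(x',s)}\|x-x''\|^{-\alpha}\,d\rho(x)\le Cs^{d_x-\alpha}.\tag{4}$$

### 5.1 Transformer Construction and Proof of Theorem 1

For each anchor choose $\theta_l$ with $\|h_l-f_{\theta_l}\|_\infty\le t$. Assign a pair $(l_j,k_j)$ to each token $j\in[P]$, using every pair at least once. In rows disjoint from the prompt, give token $j$ the positional vector
$$\big(1,\ j,\ j^2,\ l_j,\ l_j^2,\ z_{k_j},\ \|z_{k_j}\|^2,\ h_{l_j}(z_{k_j})\big).$$
Below, $j$ is the query token and $j'$ is the key token. Softmax ignores terms that depend only on the query, so each squared-distance score below can be implemented as a dot product. A ReLU layer can copy its input, since $v=v_+-(-v)_+$.

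**Block 1: broadcasting.** Head $i\le n+1$ uses the score $-\beta_1(j'-i)^2$ and returns the prompt rows. One more head uses $-\beta_1(j'-j)^2$ and returns the positional rows. Each head puts weight at most $Pe^{-\beta_1}$ off its target.

Every token therefore holds an approximate copy of the prompt and of its own positional vector. Take $\beta_1=C\log(P/t)$, with $C$ large in terms of $d$ and $\alpha$. The copying errors then change each score in Block 2 by at most $1$, and each value by $O(t)$.

**Block 2: evaluation.** Head $i\le n+1$ uses the score
$$-\beta_2\big(4(l_{j'}-l_j)^2+\|z_{k_{j'}}-x_i\|^2\big),\qquad\beta_2=t^{-2/\alpha}\log(P/t).$$
Its value is $h_{l_{j'}}(z_{k_{j'}})-y_i$, where the label slot of the query is $y_{n+1}:=0$.

For some key the bracket is at most $t^{2/\alpha}$. It is at least $4t^{2/\alpha}$ whenever $l_{j'}\ne l_j$ or $\|z_{k_{j'}}-x_i\|>2t^{1/\alpha}$, so these keys have total weight at most $e^2t$. By Hölder continuity, the head outputs
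$$o_{j,i}=f_{\theta_{l_j}}(x_i)-y_i+O(t).$$
The ReLU layer returns the constant $1$, the mismatch $S_j=\sum_{i\le n}|o_{j,i}|$, and $o_{j,n+1}$.

**Block 3: identification.** One head uses the score $-t^{-1}\log(P/t)\,S_{j'}$ and the value $o_{j',n+1}$. The network reads out its result.

Tokens with $S_{j'}>\min_jS_j+t$ have total weight at most $t$. Some anchor is within $t$ of the true task $f_\theta$, so $\min_jS_j\le Ct$, even with perturbed labels. Every remaining token thus corresponds to a task within $Ct$ of $f_\theta$ on the context. Hence
$$|\mathrm T^*(\mathfrak s)-f_\theta(x_{n+1})|\le Ct+L\,R_\theta(Ct).$$
Lemma 1 gives the risk bound, which is trivial if $Ct>1$. Only the positional matrix and the readout have sizes that grow with $P$. ∎

**Proof of Corollary 1.** We may take $C_f\le Ct^{-d_f}$ and $N\le Ct^{-d_x/\alpha}$, and extra tokens can repeat pairs $(l,k)$. The network composes a bounded number of Softmax maps and polynomial maps of bounded degree. It is therefore $t^{-C}$-Lipschitz in its $O(t^{-q})$ parameters, and the class has uniform metric entropy at most $Ct^{-q}\log(1/(t\eta))$ at radius $\eta\le1$.

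We apply [1, Lemma 10]. It states that for a compact class and labels bounded by $L$, entropy at most $A\log(V/\eta)$ with $A,V\ge1$, and best risk at most $R^2\le4L^2$, the minimizer has expected risk at most
$$640R^2+640L^2\,\frac{A\log(640(1+L)V/R)+1}{\Gamma}.$$
With Theorem 1 this is $\widetilde O(t^\kappa+t^{-q}/\Gamma)$. ∎

### 5.2 Pretraining Algorithm and Proof of Theorem 2

#### 5.2.1 The Algorithm and Its Lemmas

Let $\Gamma$ be large. "With high probability" means that the failure probability is smaller than every fixed power of $1/\Gamma$. Set $\epsilon=\Gamma^{-1/q}$ and $\Lambda=\ell^4$. By (2),
$$\rho\{|f_\theta-f_{\theta'}|\le u\}\le\Lambda u/|\theta-\theta'|\qquad\text{for all }u\ge\epsilon.\tag{5}$$
Split the prompts into $\ell^4$ batches of size $\Gamma'=\lfloor\Gamma/\ell^4\rfloor$. Each step below uses fresh batches, which are shared by all anchors and candidates in that step. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for one example $(x,y)$ of task $\theta$, including any noise.

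**Cells.** From the inputs of one batch, choose a maximal $\epsilon^{1/\alpha}$-separated set $z_1,\dots,z_N$. Let $B_1,\dots,B_N$ be its Voronoi cells. A ball of radius $\epsilon^{1/\alpha}/2$ receives at least $c\epsilon^{-d_f}/\ell^4$ inputs in expectation. A union bound over a net shows that, with high probability, the $z_k$ form a $2\epsilon^{1/\alpha}$-cover. Then
$$\rho(B_k)\asymp1/N\asymp\epsilon^{d_x/\alpha}.$$
All anchors will be constant on cells. In this subsection and Appendix B, $h(k)$ denotes the value of $h$ on $B_k$.

**Scales.** One round turns a $t$-anchor set into a $t/2$-anchor set, where $\ell^{K_6}\epsilon\le t\le\ell$. It uses
$$W=t\ell^{-5},\quad r=t\ell^{-K_1},\quad\delta=\ell^{-K_2},\quad s=t\ell^{-K_3},\quad\eta=\ell^{-K_4},\quad\tau=\ell^{-K_5},\quad Q=\ell^{K_5+3}.$$
The integers $5<K_1<\dots<K_6$ are chosen in this order, each large in terms of its predecessors, $m$ and $d_f$. Put $\lambda=t/s$ and $w=(\Lambda t)^{d_f}$. The lower bound on $t$ gives
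$$\Gamma't^{d_f}/N\ge c\,\ell^{K_6d_f-4}.\tag{6}$$
It also shows that every example $(x,y)$ of task $\theta$ satisfies
$$|y-f_\theta(x')|\le C\epsilon\le s\qquad\text{for all }x'\text{ in the cell of }x.\tag{7}$$

**Step 1: a local subspace.** For each anchor $h$, encode an example by the array
$$\phi(x,y)_{k,b}=\sqrt N\,1_{\{x\in B_k\}}\Big(1-\Big|\frac{y-h(k)}{s}-b\Big|\Big)_+,\qquad k\in[N],\quad b\in\{-2\lambda,\dots,2\lambda\}.$$
Regard this array as a vector, and put $u_\theta=\mathbb E_\theta\phi$. Let $\widehat M$ be the symmetric part of the batch average of
$$\phi(x_1,y_1)\,\phi(x_2,y_2)^\top\prod_{i=3}^m1_{\{|y_i-h(x_i)|\le3t\}}.\tag{8}$$
Let $U$ be the span of its eigenvectors with eigenvalue above $2\tau w$, and let $\Pi$ be the orthogonal projection onto $U$.

**Lemma 2 (Subspace).** *With high probability, $\dim U\le C/\tau$ and $\sup_\theta\|u_\theta-\Pi u_\theta\|\le\eta$.*

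**Step 2: candidates.** Form a list of arrays in one of two ways.

- If $m\le2d_f$, list a grid that is an $\eta$-net of the ball of radius $\ell$ in $U$.
- If $m>2d_f$, use $\ell^2$ batches. For each, compute the average $\widehat T$ of $\bigotimes_{i=1}^m\Pi\phi(x_i,y_i)$, and list all slices obtained by fixing its first $m-1$ indices.

An array $v$ defines the candidate $g_v(k)=h(k)+sb_k$, where $b_k$ is a median of the indices $b$ under the weights $|v_{k,b}|$. Any index may be used for a zero row.

**Lemma 3 (Candidates).** *With high probability, for every $\theta_0$ with $\|f_{\theta_0}-h\|_\infty\le t$, some candidate $g$ satisfies*
$$\|g-f_{\theta_0}\|_\infty\le3t,\qquad\rho\{|g-f_{\theta_0}|>r\}\le\delta.\tag{9}$$

**Step 3: verification and correction.** For each candidate $g$, select the prompts with $|y_i-g(x_i)|\le3r$ for all $i<m$. For each cell $B_k$, collect $y_m$ from the first $Q$ selected prompts with $x_m\in B_k$. Accept $g$ if every cell has $Q$ labels and at least $90\%$ of them lie within $W$ of their median. In that case let $\widehat g(k)$ be this median.

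**Lemma 4 (Verification).** *For a list of at most $\exp(\ell^{K_5+2})$ candidates, the following hold with high probability.*

*(i) If $g$ is accepted, then $\|\widehat g-f_\theta\|_\infty\le t/16$ for some $\theta$.*

*(ii) If $g$ and $\theta_0$ satisfy (9), then $g$ is accepted and $\|\widehat g-f_{\theta_0}\|_\infty\le t/16$.*

**Step 4: pruning.** Keep a maximal $t/4$-separated subset, in the uniform norm, of the functions $\widehat g$ obtained from all anchors.

Lemmas 2–4 are proved in Appendix B.

#### 5.2.2 Proof of Theorem 2

Start from $t=\ell$ and the set $\{0\}$, which is a $t$-anchor set once $\ell\ge L$. Run rounds, halving $t$, until $t<2\ell^{K_6}\epsilon$. There are $O(\ell)$ rounds, each using at most $\ell^2+2$ batches.

Abort and return $\{0\}$ if some $\dim U$ exceeds $\ell/\tau$, or if an anchor set is empty or has more than $\epsilon^{-d_f}$ members. This rule guarantees the stated running times and the list size required by Lemma 4.

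Suppose that the lemmas hold in a round. Every retained function is within $t/16$ of a task. Every task is within $t/16$ of some $\widehat g$, and hence within $t/16+t/4<t/2$ of a retained function. The result is a $t/2$-anchor set.

The tasks associated with the retained functions are $t/(8L)$-separated in $\Theta$. There are thus at most $C\max\{1,t^{-d_f}\}\le\epsilon^{-d_f}$ of them, and no abort occurs. A union bound over rounds and anchors completes the induction. The output occupies at most $CN\epsilon^{-d_f}\le C\Gamma$ numbers. ∎

### 5.3 Statistical Tools and Proof of Theorem 3

#### 5.3.1 A Gaussian Perturbation of the Family

The measure $\pi\otimes\rho$ gives balls of radius $r\le1$ in $\Omega$ mass comparable to $r^q$. For $j\ge1$, let $\Omega_j$ be a maximal $2^{-j}$-separated subset of $\Omega$. With independent standard Gaussians $\xi_{j,v}$, define
$$G_j(\omega)=a_j\sum_{v\in\Omega_j}\xi_{j,v}\big(2-2^j\operatorname{dist}(\omega,v)\big)_+,\qquad a_j=2^{-j}j^{-2}.$$
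At each point, at most $C$ of these bumps are nonzero and at least one is at least $1$. Since $\mathbb E\max_v|\xi_{j,v}|\le C\sqrt j$,
$$\mathbb E\|G_j\|_\infty\le Ca_j\sqrt j,\qquad\mathbb E\|G_j\|_{\mathbb B}\le Cj^{-3/2}.$$
Thus $G=\sum_jG_j$ converges almost surely in a separable closed subspace of $\mathbb B$. Its law is tight, so it can be conditioned on a compact set of positive probability. To prove that a Borel property is prevalent, it therefore suffices to prove it almost surely for $F_0+G$, for every $F_0$.

For a given learner, write $\mathcal R_\Gamma(F)=\mathbb E\,\mathcal L(\widehat{\mathrm T})$. This is a Borel function of $F$ by Fubini's theorem.

**Lemma 5 (Lower bound at one sample size).** *There are $K=K(d_f,d_x,\alpha,n)$ and $c_0>0$, both independent of $F_0$ and $J$, such that every learner satisfies*
$$\liminf_{\Gamma\to\infty}\ \mathbb P\Big\{\mathcal R_\Gamma\Big(F_0+\sum_{j\ge J}G_j\Big)\ge\ell^{-K}\Gamma^{-\kappa/q}\Big\}\ge c_0$$
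*for all $F_0\in\mathbb B$ and $J\ge1$.*

The proof is in Appendix C.

#### 5.3.2 Proof of Theorem 3

(a) Apply Theorem 1 to the anchors and cell centers of Theorem 2. On the success event, the risk is at most $C(\ell^{K_6}\epsilon)^\kappa\ell^{3n+1}$ for every task. On the failure event the output is still bounded by a constant, since anchor values are zero or medians of labels. That event contributes $O(1/\Gamma)$, which is negligible because $\kappa\le2<q$. Proposition 1 gives the statement for almost every family.

(b) Fix $F_0$. Let $\mathcal E$ be the event that $\mathcal R_\Gamma(F_0+G)\ge\ell^{-K}\Gamma^{-\kappa/q}$ for infinitely many $\Gamma$. Condition on $G_1,\dots,G_{J-1}$ and absorb them into $F_0$. Lemma 5 and Fatou's lemma give
$$\mathbb P(\mathcal E\mid G_1,\dots,G_{J-1})\ge c_0\qquad\text{for every }J.$$
By Lévy's zero–one law, the left side converges almost surely to $1_{\mathcal E}$. Hence $\mathbb P(\mathcal E)=1$. ∎

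## 6 Conclusion

For almost every regular task family, the context length needed for in-context learning is set by the task dimension and does not grow with the target accuracy. Pretraining supplies the remaining information, with optimal exponent $\kappa/q$. A three-block Transformer attains that exponent from prompts of constant length.

The results are asymptotic: the logarithmic powers are large, and the sample size at which the bounds begin depends on the family. The optimal algorithm is spectral, and we do not know whether gradient descent or empirical risk minimization matches it. Polynomial time for $d_f+1<m\le2d_f$ also remains open.

## Appendix A: Proofs for Task Identification

### A.1 Local Nondeterminism

**Lemma 6.** *Let $H=F_0+\sum_{j\in I}G_j$, where $I$ consists of the integers $j\ge J$ with at most one omitted. For $t\in(0,1]$ write $\bar t=C_J\,t\log^2(e/t)$, with $C_J$ sufficiently large. If $S\subset\Omega$ is finite and nonempty and $Y$ is determined by $H|_S$, then*
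$$\mathbb P\big(|H(\omega)-Y|\le t\ \big|\ H|_S\big)\le\bar t/\operatorname{dist}(\omega,S).$$
*Consequently, for $\theta\ne\theta'$ and $t_1,\dots,t_k\in(0,1]$,*
$$\mathbb P\big(|H(\theta',x_i)-H(\theta,x_i)|\le t_i\ \ \forall i\le k\big)\le\prod_{i=1}^k\bar t_i\Big(\frac1{|\theta-\theta'|}+\sum_{i'<i}\|x_i-x_{i'}\|^{-\alpha}\Big).\tag{10}$$

*Proof.* We may assume that $\sigma:=\operatorname{dist}(\omega,S)\ge t$. Let $j$ be the least element of $I$ with $3\cdot2^{-j}\le\sigma$. Then $2^{-j}\ge c_J\sigma$, so $a_j\ge c_J\sigma/\log^2(e/t)$.

A level-$j$ bump that is at least $1$ at $\omega$ vanishes on $S$. Condition on all other coefficients. Then $H|_S$ is fixed, while $H(\omega)$ is Gaussian with standard deviation at least $a_j$. This proves the first bound.

For (10), first reveal all the values $H(\theta,x_i)$. Then reveal the values $H(\theta',x_i)$ in order, applying the first bound each time. ∎

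### A.2 Proof of Proposition 1

Replacing "$\le t$" by "$<t$" in (2) changes at most the constant $A$. For fixed $A$, the resulting condition is closed in $\mathbb B$ by Fatou's lemma. The transversal families therefore form a Borel set.

Let $F=F_0+G$. Fix $\theta,\theta'$ at distance $r>0$, and put $Z=\rho\{|f_\theta-f_{\theta'}|\le t\}$. Integrate (10) over $x_k,\dots,x_1$ in turn, using (4). This gives
$$\mathbb EZ^k\le(Ck\bar t/r)^k,$$
with $C$ independent of $k$. Take $k=\lceil(4d_f+1)\log(e/t)\rceil$. By Markov's inequality,
$$Z\le Ct\log^3(e/t)/r\tag{11}$$
except with probability $e^{-k}\le t^{4d_f+1}$.

A $t^2$-net of $\Theta$ has at most $Ct^{-4d_f}$ pairs. By Borel–Cantelli, almost surely (11) holds for all pairs in the net and all sufficiently small dyadic $t$.

Now take any pair at distance $r\ge t$ and move both points to the net. For small $t$, their distance remains at least $r/2$, and $f_\theta-f_{\theta'}$ changes by at most $2Lt^2\le t/2$. This proves (2) at tolerance $t/2$. Pairs with $r<t$ satisfy it trivially when $A\ge2$. Enlarging $A$ covers all remaining tolerances. ∎

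### A.3 Proof of Lemma 1

We may assume that $2Lu\le1$. For $r=2^ju\le1$ with $j\ge0$, take a maximal $u$-separated subset of the shell $\{\theta':r<|\theta'-\theta|\le2r\}$. It has at most $C(r/u)^{d_f}$ points.

If $R_\theta(u)\in(r,2r]$, one of these points gives a task within $2Lu$ of $f_\theta$ at all $n$ inputs. By (2) and independence,
$$\mathbb P\big(R_\theta(u)\in(r,2r]\big)\le C(u/r)^{n-d_f}\log^{3n}(e/u).$$
Since $u\le r\le1$, we have $r^2(u/r)^{n-d_f}\le u^\kappa$. Sum over the $O(\log(e/u))$ shells, and add $u^2$ for the event $R_\theta(u)\le u$. ∎

## Appendix B: Proofs of the Pretraining Lemmas

Fix an anchor $h$ and a task $f_{\theta_h}$ within $t$ of it. Put $a_\theta=\mathbb P_\theta\{|y-h(x)|\le3t\}$. By (5) and (7), $a_\theta\le5\Lambda t/|\theta-\theta_h|$. Hence (3) gives
$$\int a_\theta^k\,d\pi\le Cw\qquad\text{for each fixed real }k>d_f.\tag{12}$$

The array $\phi$ vanishes unless $|y-h(x)|\le3t$. It is nonnegative and supported on one row. Its entries sum to at most $\sqrt N$, with equality if $|y-h(x)|\le2t$. It follows that
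$$\|\phi\|^2\le N,\qquad\mathbb E_\theta\phi\phi^\top\preceq CI,\qquad\|u_\theta\|^2\le Ca_\theta,\qquad\|u_\theta-u_{\theta'}\|\le C|\theta-\theta'|/s.\tag{13}$$
For the second bound, the matrix is block diagonal and block $k$ has trace at most $N\rho(B_k)$. For the third, the entries of $u_\theta$ are at most $C/\sqrt N$ and sum to at most $\sqrt Na_\theta$. For the fourth, use the same input and noise for both tasks. Row $k$ of the difference then has absolute sum at most $2L\sqrt N\rho(B_k)|\theta-\theta'|/s$.

### B.1 Proof of Lemma 2

The matrix $Y$ in (8) has mean
$$M=\int a_\theta^{m-2}u_\theta u_\theta^\top\,d\pi.$$
Because $m-1>d_f$, (12) and (13) give $\operatorname{tr}M\le Cw$. They also give $\|Y\|_{\rm op}\le N$ and $\mathbb EYY^\top,\ \mathbb EY^\top Y\preceq CNwI$.

We use the matrix Bernstein inequality [27, Theorem 1.6]. Let $X_i$ be independent centered $p\times p$ matrices with $\|X_i\|_{\rm op}\le R$, such that $\sum\mathbb EX_iX_i^\top$ and $\sum\mathbb EX_i^\top X_i$ have norm at most $\sigma^2$. Then
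$$\mathbb P\Big(\Big\|\sum X_i\Big\|_{\rm op}\ge z\Big)\le2p\exp\Big(-\frac{z^2/2}{\sigma^2+Rz/3}\Big).$$
Here this gives $\|\widehat M-M\|_{\rm op}\le\tau w$, except with probability $10\lambda N\exp(-c\tau^2\Gamma'w/N)$. By (6), that probability is negligible for large $K_6$.

On this event, unit vectors $v\in U$ satisfy $v^\top Mv\ge\tau w$, so $\dim U\le C/\tau$. Unit vectors $v\perp U$ satisfy $v^\top Mv\le3\tau w$.

Let $\zeta=\|u_\theta-\Pi u_\theta\|>0$, and let $v$ be the direction of this residual. By (13), every $\theta'$ within $c\zeta s$ of $\theta$ has $\langle v,u_{\theta'}\rangle\ge\zeta/2$, and hence $a_{\theta'}\ge c\zeta^2$. Therefore
$$3\tau w\ge v^\top Mv\ge c(\zeta s)^{d_f}\zeta^{2m-2}.$$
Thus $\zeta^{2m-2+d_f}\le C\tau(\Lambda\lambda)^{d_f}$, which gives $\zeta\le\eta$ for large $K_5$. ∎

### B.2 Proof of Lemma 3

Work on the event of Lemma 2. Every candidate is within $2t$ of $h$, so the first part of (9) always holds. Define
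$$|v|_1:=N^{-1/2}\sum_{k,b}|v_{k,b}|\le\sqrt{5\lambda}\,\|v\|,$$
and note that $|u_\theta|_1\le1$. Call $\theta$ *near* if $|\theta-\theta_0|\le r/(2L)$.

**Step 1: rounding.** Let $\bar u$ be a probability mixture of arrays $u_\theta$ with $\theta$ near. We claim that
$$\rho\{|g_v-f_{\theta_0}|>r\}\le|v-\bar u|_1.\tag{14}$$
Let $I_k$ be the interval of indices $b$ with $|h(k)+sb-f_{\theta_0}|\le r$ throughout $B_k$. By (7) and $r/2+2s\le r$, row $k$ of $\bar u$ is supported in $I_k$. Its sum is $\sqrt N\rho(B_k)$.

If the median $b_k$ lies outside $I_k$, then $|v_{k,\cdot}|$ has at least as much mass outside $I_k$ as inside. In that case $\sum_b|v_{k,b}-\bar u_{k,b}|\ge\sqrt N\rho(B_k)$. Summing over these rows proves (14).

**Step 2: the case $m\le2d_f$.** The net contains $v$ with $\|v-u_{\theta_0}\|\le2\eta$. For large $K_4$ we have $2\eta\sqrt{5\lambda}\le\delta$, so (14) finishes this case.

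**Step 3: estimating the tensor when $m>2d_f$.** Choose $\gamma\in(0,1)$ with $m(1-\gamma)>2d_f$. Put
$$T=\int u_\theta^{\otimes m}d\pi,\qquad Y=\bigotimes_{i=1}^m\Pi\phi(x_i,y_i).$$
Since $\|u_\theta-\Pi u_\theta\|\le\min\{\eta,\|u_\theta\|\}$, telescoping and (12) give
$$\|\mathbb EY-T\|\le m\eta^\gamma\int\|u_\theta\|^{m-\gamma}d\pi\le C\eta^\gamma w.$$
By (13), $\mathbb E_\theta\|\Pi\phi\|^2\le C/\tau$. Also $\phi\ne0$ with probability at most $a_\theta$. Hölder's inequality yields
$$\mathbb E_\theta\|\Pi\phi\|^{1+\gamma}\le(C/\tau)\,a_\theta^{(1-\gamma)/2},\qquad\text{so}\qquad\mathbb E\|Y\|^{1+\gamma}\le C\tau^{-m}w.$$
For independent Euclidean vectors, symmetrization and Jensen's inequality give $\mathbb E\|\sum(Y_i-\mathbb EY_i)\|^{1+\gamma}\le4\sum\mathbb E\|Y_i\|^{1+\gamma}$. Hence
$$\mathbb E\|\widehat T-\mathbb EY\|^{1+\gamma}\le Cw^{1+\gamma}\tau^{-m}(\Gamma'w)^{-\gamma}.$$
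Here $\Gamma'w\ge N$ grows as a power of $\Gamma$. Each batch therefore satisfies
$$\|\widehat T-T\|\le C\eta^\gamma w\tag{15}$$
with probability at least $1/2$. With high probability, one of the $\ell^2$ batches does. Fix it. This event does not depend on $\theta_0$.

**Step 4: finding a slice.** Let $b(k)$ maximize $(u_{\theta_0})_{k,b}$. By (7), each row of $u_{\theta_0}$ has at most five nonzero entries, and $|h(k)+sb(k)-f_{\theta_0}|\le2s$ on $B_k$. The row estimate following (13) then gives
$$\sqrt N(u_\theta)_{k,b(k)}\ge c\qquad\text{whenever }|\theta-\theta_0|\le cs.$$

Draw $k_1,\dots,k_{m-1}$ independently and uniformly from $[N]$. Let $v$ be $N^{(m-1)/2}$ times the slice of $\widehat T$ at the indices $(k_i,b(k_i))$. The same multiple of the slice of $T$ is
$$\int\psi(\theta)u_\theta\,d\pi,\qquad\psi(\theta):=\prod_{i<m}\sqrt N(u_\theta)_{k_i,b(k_i)}.$$
Averaging over the indices gives
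$$\mathbb E\Big\|v-\int\psi u_\theta\,d\pi\Big\|^2\le\|\widehat T-T\|^2,\qquad\mathbb E\psi(\theta)\le\rho\{|f_\theta-f_{\theta_0}|\le4s\}^{m-1}.$$
For every choice of indices, $Z:=\int_{\rm near}\psi\,d\pi\ge cs^{d_f}$. Put $\bar u=Z^{-1}\int_{\rm near}\psi u_\theta\,d\pi$. By (15), (5) and (3),
$$\mathbb E\,|v/Z-\bar u|_1\le C\sqrt\lambda\,\eta^\gamma(\Lambda\lambda)^{d_f}+C\Lambda^{m-1}(s/r)^{m-1-d_f}.$$
Choose $K_3$ to make the second term at most $\delta/2$, and then $K_4$ to do the same for the first. Some slice has $|v/Z-\bar u|_1\le\delta$. Medians are unchanged by positive scaling, so (14) applies. ∎

### B.3 Proof of Lemma 4

Put $p_g(\theta)=\mathbb P_\theta\{|y-g(x)|\le3r\}$. Candidates with zero selection probability are almost surely rejected. For any other candidate, the task of a selected prompt has law
$$d\nu\propto p_g^{m-1}\,d\pi.$$
The input $x_m$ is independent of the task and the earlier examples. Thus *the same law $\nu$ governs every cell*, and the labels collected in a cell are i.i.d.

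By the Dvoretzky–Kiefer–Wolfowitz inequality [28], an empirical distribution function based on $Q$ samples has uniform error above $z$ with probability at most $2e^{-2Qz^2}$. Take $z=0.01$ and a union bound over cells and candidates. With high probability, all empirical interval probabilities in cells with $Q$ labels are accurate to within $0.02$.

**Proof of (i).** If $g$ is accepted, then (7) gives
$$\nu\{\theta:|f_\theta(x)-\widehat g(x)|\le2W\}\ge0.88\qquad\text{for every }x.\tag{16}$$
Applying this to two independent tasks and integrating over $x$ yields
$$\iint\rho\{|f_\theta-f_{\theta'}|\le4W\}\,d\nu(\theta)\,d\nu(\theta')\ge0.88^2>0.77.$$
Choose $\theta'$ for which the inner integral exceeds $0.77$. By (5), the integrand is at most $1/4$ outside $B(\theta',16\Lambda W)$. This ball therefore has $\nu$-mass above $1/2$, so it meets the set in (16) for every $x$. Consequently
$$\|\widehat g-f_{\theta'}\|_\infty\le2W+16L\Lambda W\le t/16.$$

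**Proof of (ii).** If $|\theta-\theta_0|\le r/L$, then $p_g(\theta)\ge1-\delta\ge1/2$. The selection probability is thus at least $cr^{d_f}$. By (6), each cell expects at least $2Q$ labels when $K_6$ is large. Chernoff's bound gives failure probability at most $e^{-Q/4}$ per cell and candidate, so with high probability all these cells receive $Q$ labels.

Split the inputs according to whether $|g-f_{\theta_0}|\le r$. By (9) and (5),
$$p_g(\theta)\le\frac{5\Lambda r}{|\theta-\theta_0|}+\min\Big\{\delta,\frac{4\Lambda t}{|\theta-\theta_0|}\Big\}.$$
Now (3) gives
$$\nu\Big\{|\theta-\theta_0|>\frac W{4L}\Big\}\le C\Lambda^{m-1}(r/W)^{m-1-d_f}+C(\Lambda t/r)^{d_f}\delta^{m-1-d_f}.$$
Choose $K_1$ and then $K_2$ so that this tends to zero.

For every $x\in B_k$, at least $97\%$ of the labels collected in $B_k$ then lie within $W/4+s\le W/2$ of $f_{\theta_0}(x)$. Their median lies in the same interval. Hence $g$ is accepted and $\|\widehat g-f_{\theta_0}\|_\infty\le W/2\le t/16$. ∎

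## Appendix C: Proof of Lemma 5

Write $F=F_0+\sum_{i\ge J}G_i$. Let $j$ be the least integer with $2^{-j}\le\Gamma^{-1/q}/\ell$, so that $j\ge J$ for large $\Gamma$. Put
$$a=a_j\asymp\Gamma^{-1/q}\ell^{-3},\qquad H=F-G_j.$$
Lemma 6 applies to $H$, with $\bar a\le Ca\ell^2$.

**Step 1: unobserved coefficients.** Let $\mathcal D\subset\Omega$ be the set of $m\Gamma$ pretraining points $(\theta,x_i)$. Call a point *fresh* if its distance from $\mathcal D$ is at least $4\cdot2^{-j}$. Any fixed point fails to be fresh with probability at most $Cm\Gamma2^{-jq}=o(1)$.

Let $\mathcal F$ be generated by $H$, the pretraining tasks and inputs, the learner's randomness, and the coefficients $\xi_{j,v}$ whose bumps are nonzero somewhere on $\mathcal D$. The learned predictor is $\mathcal F$-measurable.

Given $\mathcal F$, consider fresh points at mutual distances at least $4\cdot2^{-j}$. They share no level-$j$ bumps, so the values of $F$ at these points are independent Gaussians. Their means are given by $H$, and their standard deviations lie in $[a,C_1a]$. The constant $C_1$ does not depend on $F_0$ or $J$.

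**Step 2: the case $\kappa=2$.** With probability $1-o(1)$, the $n+1$ test points are fresh and separated in this sense. Given $\mathcal F$, the test points and the context labels, the prediction then errs by at least $a/2$ with probability at least $0.6$.

Let $V$ be the probability of such an error given all Gaussian coefficients. Then $\mathbb EV\ge1/2$ for large $\Gamma$, so $\mathbb P(V\ge1/4)\ge1/4$. On that event, $\mathcal R_\Gamma(F)\ge a^2/16$.

In the remaining steps $\kappa=(n-d_f)_+$.

**Step 3: many distant tasks collide.** Say that $\theta,\theta'$ *collide at $x$* if $|H(\theta,x)-H(\theta',x)|\le a$. Divide the range of $H$ into intervals of length $a$. By Cauchy–Schwarz, at each $x$ the colliding pairs have $\pi^{\otimes2}$-measure at least $a/(2\|H\|_\infty+a)$. This is at least $2a/\ell$ with probability $1-o(1)$.

By (10), collisions with $|\theta-\theta'|<r$ have expected $\pi^{\otimes2}\otimes\rho$-measure at most
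$$\bar a\iint_{|\theta-\theta'|<r}\frac{d\pi\,d\pi}{|\theta-\theta'|}\le C\bar a\,r^{d_f-1}.$$
Since $d_f>1$, we can fix $r$ to be a negative power of $\ell$ that makes this $o(a/\ell)$.

Let $\mu=\pi^{\otimes2}\otimes\rho^{\otimes(n+1)}$ and $\mathbf x=(x_1,\dots,x_{n+1})$. Let $E_0$ consist of the tuples $(\theta,\theta',\mathbf x)$ with $|\theta-\theta'|\ge r$ that collide at each of $x_1,\dots,x_n$. Markov's inequality, followed by Jensen's inequality over the pair of tasks, shows that with probability $1-o(1)$,
$$\mu(E_0)\ge(a/\ell)^n.$$

**Step 4: removing degenerate collisions.** We delete three kinds of tuples from $E_0$.

First delete those with $\|x_i-x_{i'}\|<s$ for some $i'<i\le n$. By (10) and (4), their expected measure is at most $C(\bar a/r)^ns^{d_x-\alpha}$.

Next delete those with $|H(\theta,x_{n+1})-H(\theta',x_{n+1})|\le u$. By the same bounds, their expected measure is at most $C(\bar a/r)^n\bar u/r$.

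Finally, let $M(\theta,\mathbf x)$ be the $\pi$-measure of the tasks $\theta''$ that collide with $\theta$ at all of $x_1,\dots,x_n$. Delete the tuples for which $M(\theta,\mathbf x)$ or $M(\theta',\mathbf x)$ exceeds a threshold $M_*$.

To bound the last deletion, take $s$-separated context inputs and reveal $H$ at the points $(\theta,x_i)$ and $(\theta',x_i)$. Then reveal the values at $(\theta'',x_i)$ one at a time. Each new point is at distance at least $s^\alpha\sigma$ from the earlier ones, where $\sigma=\min\{|\theta''-\theta|,|\theta''-\theta'|\}$. By Lemma 6 and a sum over dyadic shells, the conditional mean of $M(\theta,\mathbf x)$ is at most
$$\int\min\Big\{1,\frac{\bar a}{s^\alpha\sigma}\Big\}^nd\pi(\theta'')\le C\ell\,(\bar as^{-\alpha})^{\min\{n,d_f\}}.$$
The last deletion therefore has expected measure at most
$$C(\bar a/r)^n\,\ell\,(\bar as^{-\alpha})^{\min\{n,d_f\}}/M_*.$$

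Take $s=u=\ell^{-K'}$ and then $M_*=\ell^{K''}a^{\min\{n,d_f\}}$, with $K'$ and $K''$ large in terms of $d_f,d_x,\alpha,n$. All three expected measures are then $o((a/\ell)^n)$. The remaining set $E$ depends only on $H$ and is symmetric in $\theta,\theta'$. With probability $1-o(1)$,
$$\mu(E)\ge\tfrac12(a/\ell)^n.\tag{17}$$

**Step 5: collisions force errors.** Fix $H$ satisfying (17). Call $(\theta,\mathbf x)$ *missed* if the prediction from the labels $F(\theta,x_1),\dots,F(\theta,x_n)$ differs from $H(\theta,x_{n+1})$ by at least $u/2$.

Take a tuple in $E$. Its $2n$ context points are separated by $\min\{r,s^\alpha\}\ge4\cdot2^{-j}$, and they are all fresh with probability at least $1/2$. Suppose that they are. Given $\mathcal F$, the label vectors of both tasks then have density at least $c_1a^{-n}$ on a common cube of side $a$. Here $c_1$ depends only on $n$ and $C_1$.

For any label vector, the prediction is at distance at least $u/2$ from one of $H(\theta,x_{n+1})$ and $H(\theta',x_{n+1})$. The conditional probabilities of missing the two tasks therefore sum to at least $c_1$.

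Let $\chi(\theta,\mathbf x)$ be the probability of a miss given all Gaussian coefficients, and put
$$V=\mu(E)^{-1}\int_E\chi(\theta,\mathbf x)\,d\mu\in[0,1].$$
By symmetry, $\mathbb E[V\mid H]\ge c_1/4$. Hence $\mathbb P(V\ge c_1/8\mid H)\ge c_1/8$.

For fixed $(\theta,\mathbf x)$, the tasks $\theta'$ that complete a tuple in $E$ have measure at most $M_*$. Therefore
$$\int\chi\,d\pi\,d\rho^{\otimes(n+1)}\ge V\mu(E)/M_*.$$
With probability $1-o(1)$ we also have $\|G_j\|_\infty\le u/4$, in which case a miss is a true error of at least $u/4$. Thus, with probability at least $c_1/8-o(1)$,
$$\mathcal R_\Gamma(F)\ge\frac{u^2}{16}\cdot\frac{c_1}{16}\cdot\frac{(a/\ell)^n}{M_*}\ge\ell^{-K}\Gamma^{-(n-d_f)_+/q}.$$
Neither $K$ nor $c_0:=\min\{1/4,c_1/8\}$ depends on $F_0$ or $J$. ∎
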